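# How soon can the cohort be closed? Sharp bounds on the nested part of a partially nested trial

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially nested trial, data on non-randomized individuals are collected during only part of recruitment. We ask how small the nested part can be when its size is chosen from accumulating data. We consider a binary outcome, 1:1 randomization, $n$ participants in the non-nested part, and a covariate with $2\le k\le\sqrt n$ levels, under exchangeability and uniform positivity in both parts. The target population treatment effect must be estimated to within a sufficiently large fixed multiple of $n^{-1/2}$, with probability 0.95, under every law in the model. We determine, up to constants, the minimax expected cohort size over laws whose conditional treatment effect has variance at most $h$.

If the cohort is recruited first and closed without unblinding, the size is of order $n$. With unblinding, it is of order $k^{3/8}\sqrt n$ for homogeneous effects, and it passes through an intermediate regime before reaching $nh$. No amount of trial data collected after closure lowers these bounds. If the cohort is recruited last, the order is $nh+k$. The procedures attaining these orders need no knowledge of $h$. The unblinded ones assume that outcomes are available when the decisions are made.

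## INTRODUCTION

Robertson et al. [1] introduced partially nested trial designs after the Necrotizing Enterocolitis Surgery Trial (NEST) closed its observational component and went on randomizing. The component was closed because of its cost and a concern that it was drawing infants away from the trial. They showed that the whole trial can still be used to learn about the population underlying the nested part. Their analysis takes the size of that part as given, which leaves open how much of the cohort can be given up.

Variance calculations for sub-sampling designs [2] suggest an answer. If the conditional treatment effect has variance $H$, averaging it over $t$ cohort members adds about $H/t$ to the variance of the estimate. A cohort of order $nH$ should then suffice for root-$n$ precision. But $H$ is unknown, and an investigator who closes the cohort cannot wait for the rest of the trial to reveal it.

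Here, we determine the cost of having to decide early, over all stopping rules and estimators, for a discrete covariate with at most $\sqrt n$ levels. The same two parts can require very different cohort sizes depending on which comes first. With one binary covariate and a homogeneous effect, a cohort recruited first needs order $\sqrt n$ members. A cohort recruited last needs a bounded number.

Choosing a sample size from an estimated variance goes back to Stein [3]. Dagum et al. [4] obtained an optimal cost of the form $\sigma^2/\delta^2+1/\delta$ for estimating a bounded mean with error $\delta$. In their problem the averaged quantity is observed, whereas here it is a function learned mostly after sampling stops. Hanneke and Kpotufe [5] studied adaptive sampling costs for transfer learning in classification.

Our closure problem leads to comparing two discrete distributions in Hellinger distance. For testing exact equality, the sample complexity was found in [6, 7], and their exponent $3/4$ is the source of our $3/8$. Positive $h$ requires a test that tolerates some heterogeneity. Canonne et al. [8] resolved tolerant testing in total variation up to a logarithmic factor and left other distances for future work. We prove the version we need with matching logarithmic factors. To do so we adapt moment matching [9], the statistic of Chan et al. [10], and the Bessel function smoothing of Orlitsky et al. [11]. We know of no earlier lower bound on cohort closure.

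## STUDY DESIGN, DATA, ESTIMANDS

**Design and data:** Let $X\in\{1,\dots,k\}$ be a baseline covariate, $S$ the indicator of trial participation, and $A$ and $Y$ the binary treatment and outcome. As in [1], $P=0$ denotes the nested part and $P=1$ the non-nested part.

The nested part, or cohort, consists of the first $T\ge1$ records of an independent and identically distributed sequence $(X_i,S_i,S_iA_i,S_iY_i)$. The non-nested part is an independent sample of $n$ records $(X_i,A_i,Y_i)$ from trial participants. Thus $T$ and $n$ are the $n_0$ and $n_1$ of [1]. Write $F$ and $Q$ for the distributions of $X$ in the two parts.

**Conditions:** Fix $0<\eta\le1/3$. The model $\mathcal M$ contains all laws satisfying the following conditions, where $Y^a$ is the potential outcome under treatment $a$.

*B1. Consistency and randomization:* Among participants, $Y=Y^A$, and $A$ is a fair coin independent of the covariate and the potential outcomes.

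*B2. Mean exchangeability:* $\mathrm E[Y^a\mid X,P,S]=g_a(X)$ for nested participants, nested non-participants, and non-nested participants.

*B3. Uniform positivity:* $\Pr[S=1\mid X,P=0]\ge\eta$ and $\eta F\le Q\le F/\eta$.

These imply conditions A1 through A5 of [1]. They allow the covariate distribution of participants to change when the cohort opens or closes. They place no lower bound on the frequency of any stratum.

**Estimands:** Let $\tau=g_1-g_0$. The estimand and its heterogeneity are
$$\Delta=\mathrm E[Y^1-Y^0\mid P=0]=\sum_xF_x\tau_x,\qquad H=\sum_xF_x(\tau_x-\Delta)^2 .$$
For participants, $Z=(2A-1)(2Y-1)\in\{-1,1\}$ satisfies $\mathrm E[Z\mid X]=\tau_X$.

**Procedures:** A procedure consists of a finite stopping time $T$ and an estimator $\widehat\Delta$ based on all collected data. Auxiliary randomization is allowed. We distinguish three increasing classes by the data that determine the event $\{T\le t\}$.

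- *Blinded closure* uses the first $t$ nested records with treatment labels removed. This includes rules based on enrollment counts or pooled outcomes.
- *Early closure* uses the first $t$ nested records in full.
- *Late opening* uses those records and the whole non-nested part, which is recruited first.

Fix $K\ge8/\eta$ and put $\delta=K/\sqrt n$. A procedure is *precise* if $\Pr[|\widehat\Delta-\Delta|>\delta]\le0.05$ under every law in $\mathcal M$. For each class, define
$$\mathcal N(h)=\inf_{\text{precise procedures}}\ \sup_{\text{laws in }\mathcal M\text{ with }H\le h}\mathrm E[T].$$
Precision is required everywhere in $\mathcal M$, and $h$ only specifies where the cost is evaluated.

## BOUNDS ON THE COHORT SIZE

**Main result:** Define
$$y=\frac{h\sqrt n}{k^{1/8}},\qquad r=\Big\{1+\frac{y}{\log(e+y)}\Big\}^{1/3},\qquad R(h)=nh+k^{3/8}\sqrt n\;r .$$

**Theorem 1.** *Under B1 through B3, for $2\le k\le\sqrt n$ and $0\le h\le1$,*
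$$\mathcal N_{\rm blinded}(h)\asymp n,\qquad \mathcal N_{\rm early}(h)\asymp R(h),\qquad \mathcal N_{\rm late}(h)\asymp nh+k,$$
*with constants depending only on $\eta$ and $K$. The first two lower bounds remain valid if $Q$, $g_0$ and $g_1$ are revealed exactly after closure.*

The lower bounds are proved in Appendix A and the upper bounds in Appendix B. The orders are as follows.

| | $h\le k^{1/8}/\sqrt n$ | Intermediate $h$ | $h\ge\sqrt{k/(n\log k)}$ |
|---|---|---|---|
| Blinded closure | $n$ | $n$ | $n$ |
| Early closure | $k^{3/8}\sqrt n$ | $\{n^2kh/\log(e+y)\}^{1/3}$ | $nh$ |
| Late opening | $nh+k$ | $nh+k$ | $nh$ |

**Interpreting the bounds:** A precise procedure can rarely close after $t$ records under a law with substantial unresolved heterogeneity, meaning $H\gg t/n$. The rest of the trial would reveal the effect modification, but the covariate distribution of non-participants would be too poorly known to adjust for it. A closure rule must therefore act as a test against heterogeneity of size $t/n$.

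With two strata, $t$ records can detect $H$ of order $1/t$, and equating this with $t/n$ gives $t\asymp\sqrt n$. With many strata, effects in rare strata can be concealed by noise in somewhat more common ones. The detection limit becomes $k^{3/4}/t$, which gives $t\asymp k^{3/8}\sqrt n$. In the intermediate regime, weak heterogeneity that would be harmless cannot be told apart from heterogeneity that would not be.

**Scope of the lower bounds:** In all our constructions, participants have the same covariate distribution in both parts. The bounds therefore hold even when case mix and participation are stable over time, so the stability condition A6 of [1] does not help. Participation has marginal probability $1/2$, so by Wald's identity the same orders bound the expected number of non-randomized individuals. For $k=2$, arm-specific logistic regression is saturated, so the $\sqrt n$ bound also applies within that parametric model.

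## ESTIMATION AND STOPPING RULES

**Standardization:** Let $\widehat\tau_x$ be the mean of $Z$ in stratum $x$ of the non-nested part, or zero if the stratum is empty. If $F$ were known, we could use $\widetilde\Delta=\sum_xF_x\widehat\tau_x$. Each procedure below chooses a number $M$, enrolls a final batch of $M$ new cohort members, and reports the average $\widehat\Delta$ of $\widehat\tau_{X_i}$ over that batch. This is a sample-split form of the g-formula estimator in [1]. Fix $0<\varepsilon\le1$.

**Late opening:** Let $\widehat V$ be the empirical variance of $\widehat\tau_X$ in the non-nested part. Take
$$T=M=\lceil10(k+n\widehat V)/(\eta\varepsilon)\rceil .$$

**Early closure:** For each nested participant, obtain $\widetilde Z$ by reversing the sign of $Z$ with probability $1/4$. Let $C_0\geq 1$ and $C_1$ be sufficiently large constants depending on $\eta$. For $j=0,1,\dots$, set
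$$t_j=2^jC_0k^{3/8}\sqrt n,\qquad L_j=1+j/4,\qquad \theta_j=\min\{t_j^2/n,\ L_jt_j^4/(n^2k)\}.$$

At stage $j$, draw independent $\mathrm{Poisson}(t_j)$ quotas for the two signs of $\widetilde Z$. Enroll new cohort members until both quotas are filled, and ignore any surplus. Let $N_x^\pm$ be the resulting stratum counts and $N_x=N_x^++N_x^-$. With $L=L_j$, compute
$$W=\sum_{x:N_x\ge2}\Big\{1-\frac{(-L)^{N_x-1}}{(N_x-1)!}\Big\}\frac{(N_x^+-N_x^-)^2-N_x}{N_x-1}.\tag{1}$$
Let $J$ be the first stage with $W\le\theta_j$. Enroll a final batch of size $M=\lceil C_1t_J/\varepsilon\rceil$ and close the cohort.

**Theorem 2.** *For $2\le k\le\sqrt n$ and every law in $\mathcal M$, both procedures satisfy*
$$\mathrm E(\widehat\Delta-\Delta)^2\le\mathrm E(\widetilde\Delta-\Delta)^2+\frac\varepsilon n\le\frac{3}{\eta^2n}.$$
*Moreover, $\mathrm E[T]\le C(nH+k)/\varepsilon$ for late opening and $\mathrm E[T]\le CR(H)/\varepsilon$ for early closure, where $C$ depends only on $\eta$.*

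Thus a single procedure in each class attains the optimal order for all $h$ simultaneously. Its excess risk over standardizing to a known target distribution is at most $\varepsilon/n$.

## DISCUSSION

Under our conditions, partial nesting can reduce the cohort by more than a constant factor when heterogeneity is weak, but only if the decision uses treatment labels. Even then, closing early is costly compared with opening late. For homogeneous effects and $k\asymp\sqrt n$, the three designs need cohorts of order $n$, $n^{11/16}$ and $n^{1/2}$.

The two orderings target the populations of different calendar periods, and these need not agree without a stability condition. When either period is acceptable, our results favor nesting the end of the trial.

The results give orders of magnitude, and the constants are too crude to recommend a cohort size for NEST. Delayed outcomes, such as its assessment at 18 to 22 months, leave the lower bounds intact but would slow the proposed procedures. We have not treated continuous covariates or $k>\sqrt n$. In the related problem of confounding adjustment, root-$n$ estimation already fails when $k\gg\sqrt n\log n$ [12].

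## APPENDIX A: PROOF OF THE LOWER BOUNDS

Put $t_*=k^{3/8}\sqrt n$ and $B=900K^2$. Constants in this appendix depend only on $K$. We repeatedly use
$$r^3\log(e+r)\asymp1+y,\qquad t_*^3/(n^2k)=k^{1/8}/\sqrt n.\tag{2}$$
The first relation holds because the ratio of its two sides is positive, continuous, and tends to $1/3$ as $y\to\infty$. We also use Pinsker's inequality and the bound of Kullback–Leibler divergence by $\chi^2$ divergence.

**Reference laws:** Given $F$ and $|\tau|\le1/2$, the *reference law* has $Q=F$ and has $S$ a fair coin independent of $X$. Given $X$, the outcome $Y^a$ is Bernoulli with mean $1/2+(a-1/2)\tau_X$, independently of $(S,A)$. This law belongs to $\mathcal M$. Under it, $Z$ is independent of $A$ given $X$, so a nested record can be generated from $(X,Z)$ and two fair coins.

**A two-point inequality:** Let $\mathbb P$ and $\mathbb P'$ be laws in $\mathcal M$, or mixtures on each of which $\Delta$ is constant, whose values of $\Delta$ differ by $3\delta$. Let $d_t$ be their total variation distance on the first $t$ nested records together with the non-nested part. The event $\{T\le t,\ |\widehat\Delta-\Delta(\mathbb P)|\le\delta\}$ depends only on those data and the auxiliary randomization. For a precise procedure, it has $\mathbb P'$-probability at most $0.05$. Hence
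$$\mathbb P[T\le t]\le0.1+d_t.\tag{3}$$

**Lemma 1.** *Let $t\ge1$ be an integer. If a reference law satisfies $H\ge Bt/n$ and $H\ge12\delta\max_x|\tau_x-\Delta|$, then every precise procedure has $\Pr[T\le t]\le0.2$ under that law.*

*Proof.* Change only the covariate distribution of non-participants, to $F_x\{1+\gamma(\tau_x-\Delta)\}$ with $\gamma=6\delta/H$. The factor in braces lies in $[1/2,3/2]$. The new participation probabilities lie in $[2/5,2/3]$, and the new ratios $Q_x/F_x$ lie in $[4/5,4/3]$. So the new law is in $\mathcal M$.

The estimand changes by $\gamma H/2=3\delta$. The non-nested part is unchanged, and each nested record has $\chi^2$ divergence $\gamma^2H/2=18\delta^2/H$. Thus $d_t\le(9t\delta^2/H)^{1/2}\le0.1$, and (3) applies. ∎

The two laws share $Q$, $g_0$ and $g_1$, so the lemma survives revealing these after closure. The bounds for blinded and early closure below use the estimator only through this lemma. That proves the last assertion of Theorem 1.

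**Two strata:** Take $F=(1/2,1/2)$ and $\tau=(b,-b)$, so $H=b^2$. Lemma 1 applies whenever $Bt/n\le b^2\le1/4$, because then $b\ge30\delta$. In the following choices, a value $t=0$ gives the stated bound trivially.

(a) Take $b^2=h/4$ and $t=\lfloor nh/(4B)\rfloor$. Then $\mathrm E[T]\ge0.8(t+1)\ge nh/(5B)$ in all three classes.

(b) Blinded data have the same law for $b=0$ and $b=1/2$, since $Y$ is a fair coin given $X$ in either case. By (a) with $h=1$, blinded closure has $\mathrm E[T]\ge n/(5B)$ at $H=0$.

(c) For early closure, take $t=\lfloor\sqrt{n/(25B)}\rfloor$ and $b^2=Bt/n\le1/25$. On the first $t$ nested records, this law is within total variation distance $(tb^2/4)^{1/2}\le0.1$ of the law with $b=0$. Therefore $\Pr[T\le t]\le0.3$ when $b=0$, and $\mathcal N_{\rm early}(0)\gtrsim\sqrt n$.

For bounded $k$, we have $t_*r\lesssim\sqrt n(1+y)\lesssim\sqrt n+nh$. So (a) and (c) prove the early closure bound whenever $k$ is less than a constant $k_0$.

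**Concealing heterogeneity:** For larger $k$, we use the following priors on a single stratum.

**Lemma 2.** *Let $L=0$ or let $L\ge11$ be an integer. Put $\Lambda=\max(1,L/11)$ and let $0<v\le1/\{100\max(1,L)\}$. There are distributions $\Pi_0,\Pi_1$ of $(\lambda,\tau)\in(0,\Lambda]\times\{0,\pm1/2\}$ such that:*

1. *$\Pi_1[\lambda=v,\ |\tau|=1/2]\ge1/4$;*
2. *$\mathrm E_{\Pi_0}[\lambda\tau^2]\le10v^2L$;*
3. *if one observes a $\mathrm{Poisson}(\lambda)$ number of independent signs with mean $\tau$, the two mixture laws satisfy $\chi^2(\mathsf M_1\|\mathsf M_0)\le v^4e^{-L}$.*

*Proof.* For $L\ge11$, let $\phi_i=(2i-1)\pi/(2L)$ and let $x_i=\Lambda\sin^2(\phi_i/2)$, $i=1,\dots,L$, be the Chebyshev nodes of $[0,\Lambda]$. They satisfy $x_i\ge i^2/(44L)$. At $x=\Lambda\sin^2(\phi/2)$, the Lagrange basis polynomials are
$$\ell_i(x)=L^{-1}\Big\{1+2\sum_{m=1}^{L-1}\cos(m\phi_i)\cos(m\phi)\Big\},$$
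so $|\ell_i(v)|\le2$. Writing $[\,\cdot\,]_\pm$ for positive and negative parts and $\mathbf 1_x$ for a unit point mass, define
$$\nu_0=\sum_i[\ell_i(v)]_+\frac{v^2}{x_i^2}\mathbf 1_{x_i},\qquad \nu_1=\mathbf 1_v+\sum_i[\ell_i(v)]_-\frac{v^2}{x_i^2}\mathbf 1_{x_i}.$$
For $L=0$ the sums are empty. The total mass of $\nu_0+\nu_1$ is at most $1+4200v^2L^2<2$, and $\int\lambda\,d\nu_0\le145v^2L$.

For $s=0,1$, let $\Pi_s$ have three components:

- $\lambda$ has measure $\nu_s/4$, and $\tau=\pm1/2$ with equal probability;
- $\lambda$ has measure $\nu_{1-s}/4$, and $\tau=0$;
- the remaining mass, at least $1/2$, is at $(\Lambda,0)$.

Properties 1 and 2 follow. Let $p_\lambda(j)$ be the Poisson mass function and $D_j=\int p_\lambda(j)\,d(\nu_1-\nu_0)$. Let $m_j$ be the law of $j$ signs when $\tau=\pm1/2$ at random. For $z\in\{\pm1\}^j$,
$$(\mathsf M_1-\mathsf M_0)(j,z)=\tfrac14D_j\{m_j(z)-2^{-j}\},\qquad \mathsf M_0(j,z)\ge\tfrac12p_\Lambda(j)2^{-j}.$$
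The difference vanishes for $j\le1$, and $\sum_z\{m_j(z)-2^{-j}\}^2\le1$. Consequently
$$\chi^2\le\frac18\sum_{j\ge2}\frac{2^jD_j^2}{p_\Lambda(j)}.\tag{4}$$
For $L=0$, we have $D_j\le v^j/j!$, so (4) is at most $(e/8)\sum_{j\ge2}(2v^2)^j/j!\le v^4$.

For $L\ge11$, put $f(\lambda)=e^{-\lambda}\lambda^{j-2}$. Then
$$D_j=\frac{v^2}{j!}\Big\{f(v)-\sum_i\ell_i(v)f(x_i)\Big\}$$
is a multiple of an interpolation error. Cauchy's estimate on circles of radius $\Lambda$ gives $|f^{(L)}|/L!\le e^\Lambda(2\Lambda)^{j-2}\Lambda^{-L}$ on $[0,\Lambda]$. The Chebyshev nodes satisfy $\prod_i|v-x_i|\le2(\Lambda/4)^L$. Hence
$$|D_j|\le2v^24^{-L}e^\Lambda(2\Lambda)^{j-2}/j!.$$
Substituting in (4) gives
$$\chi^2\le\frac{v^416^{-L}e^{3\Lambda}}{32\Lambda^4}\sum_j\frac{(8\Lambda)^j}{j!}\le v^4(e/16)^L\le v^4e^{-L}.\qquad∎$$

**Early closure with many strata:** By (a), we may assume $nh\le t_*r$. Then $y\le k^{1/4}r$, and (2) gives
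$$r^2\log(e+r)\lesssim k^{1/4}.\tag{5}$$
For a small constant $c$, set
$$t=\lceil c\,t_*r\rceil,\qquad v=\frac{200Bt^2}{nk},\qquad L=\begin{cases}0,&y\le1,\\ \lceil8\log(e+r)\rceil,&y>1.\end{cases}$$

We choose $c$ first and then $k_0$. For $k\ge k_0$, the condition $n\ge k^2$ gives $40\le t\le2ct_*r$ and $t\delta\ge1/75$. It also gives $k\Lambda\le t$, because $\Lambda\lesssim r$ and $t\ge crk^{11/8}$. In particular, $v\lesssim c^2r^2k^{-1/4}$. For small enough $c$,
$$v\max(1,L)\le\frac1{100},\qquad kv^4e^{-L}\le\frac1{200},\qquad \frac{25kv^2L}{t}\le h.\tag{6}$$
The first inequality follows from (5). The second follows from $r^8e^{-L}\le2^{8/3}$. The third is trivial for $L=0$. For $y>1$, (2) bounds its left side by a constant times $c^3(1+y)h/y\le2c^3h$.

Under prior $s\in\{0,1\}$, draw $(\lambda_x,\tau_x)$ independently from $\Pi_s$ for $x<k$, and set $(\lambda_k,\tau_k)=(4t,0)$. Put $\Sigma=\sum_x\lambda_x\in[4t,5t]$. Use the reference law with $F_x=\lambda_x/\Sigma$.

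Under prior 1, at least $k/8$ strata have $\lambda_x=v$ and $|\tau_x|=1/2$ with probability at least $0.9$, after increasing $k_0$ if necessary. On that event,
$$H=\tfrac12\sum_{x,x'}F_xF_{x'}(\tau_x-\tau_{x'})^2\ge F_k\sum_xF_x\tau_x^2\ge\frac45\cdot\frac{kv}{160t}=\frac{Bt}{n}.$$
Also $Bt/n=900t\delta^2\ge12\delta$, so Lemma 1 applies. Hence $\Pr[T\le t]\le0.3$ under prior 1.

Under prior 0, we have $H\le\sum_x\lambda_x\tau_x^2/(4t)$. Property 2, Markov's inequality and (6) give $H\le h$ with probability at least $0.9$.

It remains to compare the priors on the first $t$ nested records. Consider a $\mathrm{Poisson}(\Sigma)$ number of draws of $(X,Z)$. The data in different strata are then independent under each prior. By property 3 and (6), the two mixtures are within total variation distance $0.05$.

Randomly ordering these draws and keeping the first $t$ produces an independent sample from the reference law, unless there are fewer than $t$ draws. By Chebyshev's inequality, that has probability at most $1/t$. So the mixture laws of the first $t$ nested records differ by at most $0.05+2/t\le0.1$.

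For early closure these records determine $\{T\le t\}$. Under prior 0, it follows that $\Pr[T>t,\ H\le h]\ge0.5$. Some law with $H\le h$ therefore has $\mathrm E[T]\ge t/2$. Together with (a), this proves $\mathcal N_{\rm early}(h)\gtrsim R(h)$.

**Late opening:** By (a), it suffices to prove $\mathcal N_{\rm late}(0)\gtrsim k$. Since $T\ge1$, we may assume that $k$ exceeds a large constant.

Use $m=\lfloor k/2\rfloor$ pairs of strata. For $\sigma\in\{\pm1\}^m$, let $s_\sigma$ equal $\sigma_i$ and $-\sigma_i$ on the two members of pair $i$. Let participation have marginal probability $1/2$. Participants in both parts are uniform on the $2m$ strata, and non-participants have density $1+s_\sigma/2$ with respect to the uniform distribution.

Generate outcomes as for reference laws, with $\tau=0$ under hypothesis 0 and $\tau=bs_\sigma$ under hypothesis 1, where $b=12\delta\le1/2$. These laws are in $\mathcal M$, as in Lemma 1. Their estimands are $0$ and $b/4=3\delta$. Give $\sigma$ the uniform prior and take $t=\lfloor ck\rfloor\le n$ for a small constant $c$.

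The data in (3) can be generated from $t$ non-participant covariates and $2n$ participant pairs $(X,Z)$. Also reveal $\sigma_i$ for each pair visited by those non-participants. This information and the non-participant covariates have the same joint law under both hypotheses. Given them, the other coordinates of $\sigma$ remain independent fair signs.

For two conditionally independent copies $\sigma,\sigma'$, the conditional divergence of the participant data satisfies
$$1+\chi^2=\mathrm E\Big(1+\frac{b^2\langle\sigma,\sigma'\rangle}{m}\Big)^{2n}\le\exp\Big(\frac{2nb^2t}{m}+\frac{2n^2b^4}{m}\Big).$$
Here at most $t$ coordinates are shared, and we used $\cosh u\le e^{u^2/2}$ for the others. Since $nb^2=144K^2$, small $c$ and large $k$ give $d_t\le0.1$. By (3), $\Pr[T\le t]\le0.2$ under hypothesis 0, where $H=0$. Some law with $H=0$ thus has $\mathrm E[T]\ge0.8ck$. ∎

## APPENDIX B: PROOF OF THE UPPER BOUNDS

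Constants in this appendix depend only on $\eta$. Strata with $F_x=0$ are omitted.

**Error of standardization:** Let $n_x$ be the stratum counts in the non-nested part. We use
$$\mathrm E[1/(n_x+1)]\le\frac1{nQ_x},\qquad \Pr[n_x=0]\le\frac1{nQ_x}.$$
Given the covariates, $\widetilde\Delta$ has variance at most $\sum_x2F_x^2/(n_x+1)$ and absolute bias at most $\sum_xF_xI(n_x=0)$. The empty-stratum indicators are pairwise negatively correlated. By B3 and $k^2\le n$,
$$\mathrm E(\widetilde\Delta-\Delta)^2\le\frac2{\eta n}+\frac1{\eta n}+\frac{k^2}{\eta^2n^2}\le\frac2{\eta^2n}.$$
Similarly, $\mathrm E(\widehat\tau_x-\tau_x)^2\le2/(nQ_x)$, which gives
$$\mathrm E[\mathrm{Var}_F\widehat\tau]\le2H+\frac{4k}{\eta n},\qquad \mathrm E[\mathrm{Var}_Q\widehat\tau]\le\frac{2H}\eta+\frac{4k}n.\tag{7}$$
Given $\widehat\tau$ and $M$, the final batch is an independent sample from $F$. Therefore
$$\mathrm E(\widehat\Delta-\Delta)^2=\mathrm E(\widetilde\Delta-\Delta)^2+\mathrm E[\mathrm{Var}_F(\widehat\tau)/M].\tag{8}$$

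We must bound the last term by $\varepsilon/n$. The mean squared error is then at most $3/(\eta^2n)$, and Markov's inequality shows that the procedure is precise for $K\ge8/\eta$. The fixed choice $T=M=n$ achieves this with $\varepsilon=1$, which proves the upper bound for blinded closure. Since $R$ is increasing, Theorem 2 gives the other two upper bounds in Theorem 1.

**Late opening:** Put $\widehat Q_x=n_x/n$ and $\Gamma=\sum_x(\sqrt{Q_x}-\sqrt{\widehat Q_x})^2$. Then $\mathrm E[\Gamma]\le\sum_x\mathrm{Var}(\widehat Q_x)/Q_x\le k/n$. Each of $Q_x$ and $\widehat Q_x$ is at most twice the other plus twice the corresponding term of $\Gamma$. Since $|\widehat\tau|\le1$,
$$\mathrm{Var}_Q\widehat\tau\le2\widehat V+8\Gamma,\qquad \widehat V\le2\,\mathrm{Var}_Q\widehat\tau+8\Gamma.$$
The first inequality and B3 bound the last term of (8) by $(\varepsilon/10)\{2/n+8\mathrm E[\Gamma]/k\}\le\varepsilon/n$. The second inequality and (7) give $\mathrm E[T]\lesssim(nH+k)/\varepsilon$.

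**The monitoring statistic:** The early closure rule rests on the following bounds.

**Lemma 3.** *For quotas with mean $t$ and any $L\ge1$, the statistic (1) has mean $\mu$ and variance satisfying*
$$c_2\min\{tH,\ L(tH)^2/k\}\le\mu\le C_2tH,\qquad \mathrm{Var}(W)\le C_2e^{4L}(k+\mu),$$
*for constants $0<c_2\le1\le C_2$.*

*Proof.* Let $G$ be the covariate distribution of nested participants and $\bar\tau=\sum_xG_x\tau_x$. Given $\widetilde Z=\pm1$, their covariate distribution is $G_x^\pm=G_x(1\pm\tau_x/2)/(1\pm\bar\tau/2)$. The counts $N_x^\pm$ are independent $\mathrm{Poisson}(tG_x^\pm)$ variables. Put
$$\lambda_x=t(G_x^++G_x^-),\qquad u_x=\frac{G_x^+-G_x^-}{G_x^++G_x^-}.$$
Because $\eta F\le G\le F/\eta$,
$$U:=\sum_x\lambda_xu_x^2=t\sum_x\frac{G_x(\tau_x-\bar\tau)^2}{(1-\bar\tau^2/4)(2-\tau_x\bar\tau/2)}\asymp tH.$$

Fix a stratum and drop its subscript. Given $N\ge2$, the ratio $\{(N^+-N^-)^2-N\}/\{N(N-1)\}$ is the average of the pairwise products of $N$ independent signs with mean $u$. It has mean $u^2$ and variance at most $4u^2/N+4/N^2$.

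Write $b_i=(-L)^i/i!$, with $b_{-1}=0$. The stratum's summand in (1) has conditional mean $u^2N(1-b_{N-1})$, including when $N\le1$. Its expectation is therefore
$$\lambda u^2(1-\mathrm E[b_N])=\lambda u^2\{1-e^{-\lambda}J_0(2\sqrt{L\lambda})\},$$
where $J_0$ is the Bessel function. We have $|J_0|\le1$ and $J_0(w)<1$ for $w>0$. Also $J_0(w)\to0$ at infinity and $1-J_0(w)\sim w^2/4$ at zero. Thus the factor in braces is at most $2$ and at least a constant times $\min(1,L\lambda)$. In particular, $\mu\le2U$.

If strata with $\lambda_x\ge1/L$ contribute at least half of $U$, then $\mu\gtrsim U$. Otherwise, the Cauchy–Schwarz inequality over the remaining strata gives
$$\mu\gtrsim L\sum_{\lambda_x<1/L}\lambda_x^2u_x^2\ge L\sum_{\lambda_x<1/L}\lambda_x^2u_x^4\ge\frac{LU^2}{4k}.$$

Finally, $|b_i|\le e^L$ and $|Nb_{N-1}|\le e^{2L}$. The law of total variance bounds the variance of one summand by
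$$16e^{2L}(1+\lambda u^2)+2\lambda u^4+2e^{4L}\le20e^{4L}(1+\lambda u^2).$$
Summing gives $\mathrm{Var}(W)\le20e^{4L}(k+U)$. Either $U\le k$, or the lower bound on the mean gives $U\lesssim\mu$. ∎

**Early closure:** The stages are independent. Write $W_j$ for the statistic at stage $j$, and put
$$\beta_j=4C_2e^{4L_j}(k/\theta_j^2+1/\theta_j).$$
Since $\theta_j\ge4^jC_0^2\sqrt k$, we have $\beta_j\le8C_2e^4(e/4)^j/C_0^2$. Choose $C_0$ so that $\sum_j\beta_j\le1/4$.

*Cohort size.* Suppose that
$$2C_2H\le\min\{t_j/n,\ L_jt_j^3/(n^2k)\}.\tag{9}$$
Then $\mathrm E[W_j]\le\theta_j/2$, and Chebyshev's inequality gives $\Pr[W_j>\theta_j]\le\beta_j\le1/4$. Let $j_*$ be the first stage satisfying (9). All later stages satisfy it too.

Evaluate $y$ and $r$ at $h=H$. By (2), the second requirement in (9) is $L_j(t_j/t_*)^3\ge2C_2y$. It holds once $2^j$ exceeds a constant times $r$, since then $L_j\gtrsim\log(e+r)$. Thus $t_{j_*}\lesssim R(H)$. Moreover $\Pr[J\ge j_*+i]\le4^{-i}$, so $J$ is finite and
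$$\mathrm E\Big[\sum_{j\le J}t_j\Big]\le3t_{j_*}.$$
A new cohort member is a participant of a given sign with probability at least $\eta/4$. Stage $j$, if reached, therefore enrolls at most $8t_j/\eta$ members on average. Including the final batch, $\mathrm E[T]\lesssim R(H)/\varepsilon$.

*Precision.* Put $\kappa=2/c_2$ and $\rho_j=nH/(\kappa t_j)$. If $\rho_j\ge1$, Lemma 3 gives $\mathrm E[W_j]\ge2\rho_j\theta_j$, and Chebyshev's inequality gives $\Pr[W_j\le\theta_j]\le\beta_j/\rho_j$. Separating stages according to whether $\rho_j<1$,
$$\mathrm E[H/t_J]\le\frac\kappa n+\sum_{j:\rho_j\ge1}\frac{\kappa\rho_j}{n}\cdot\frac{\beta_j}{\rho_j}\le\frac{2\kappa}n.$$
Now $J$ is independent of $\widehat\tau$, and $t_J\ge t_*\ge k$. By (7), the last term of (8) is at most
$$\frac{\varepsilon}{C_1}\Big(\frac{4\kappa}n+\frac4{\eta n}\Big).$$
Taking $C_1=4\kappa+4/\eta$ completes the proof of Theorem 2, and hence of Theorem 1. ∎
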